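# Combinatorial semi-bandits with adaptive action sets: what a known covariance is worth

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic combinatorial semi-bandits, prior knowledge that the arms are weakly correlated reduces the regret. We determine how much of this gain remains when the available actions change over time. For every bound on the covariance, we find the minimax regret up to logarithmic factors, both for action sets fixed in advance and for action sets that react to past rewards. One sequence of sparse eigenvalues gives both rates, and the rates differ polynomially. With $d$ independent arms and actions of size $m$, adaptivity raises the regret from $\sqrt{dT}$ to $m^{1/4}\sqrt{dT}$ when only two actions are offered per stage. With $m$ actions per stage and $d\ge m^2$, it removes the whole benefit of independence. The optimal algorithm aggregates corrected least-squares estimates. For a bounded number of actions per stage, a linear-time algorithm attains the same rate.

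## 1 Introduction and setting

In a combinatorial semi-bandit, an algorithm repeatedly pulls a set of arms, observes the reward of each, and earns their sum. Independent arms are easier to learn than arbitrary ones [5, 10]. Degenne and Perchet [6] asked how the difficulty depends on the covariance between these extremes. They showed that a correlation level $\gamma$ multiplies the logarithmic regret by about $1+\gamma(m-1)$. Their algorithm uses the variance that least squares would have under a fixed design, and pays for adaptive sampling with a term that is of lower order when $\log T\gg m$.

We ask whether this fixed-design picture remains correct when the actions on offer depend on the data. This happens when an upstream system, trained on the same rewards, proposes a few routes or slates to choose from. The answer is negative, and we find the rate that replaces it for every covariance structure.

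There are $d\ge2$ arms. An *action* is a set of at most $m\le d$ arms, and we write $x(A)=\sum_{i\in A}x_i$. At stage $t\le T$, the algorithm receives a *menu* $\mathcal A_t$, which is a list of $K\ge2$ actions with repetitions allowed. It chooses $A_t\in\mathcal A_t$ and observes $X_{t,i}=\mu_i+\eta_{t,i}$ for $i\in A_t$. The vector $\mu\in[-1,1]^d$ is unknown, and the regret is
$$R_T=\sum_{t=1}^T\Big(\max_{A\in\mathcal A_t}\mu(A)-\mu(A_t)\Big).$$
Menus are *oblivious* if their sequence is fixed before the game. They are *adaptive* if $\mathcal A_t$ may also depend on earlier menus, actions and observed rewards, and on private randomness. Both kinds may depend on $\mu$.

The noise model is that of [6]. The $\eta_t$ are i.i.d., and $\mathbb E e^{u^\top\eta_t}\le e^{u^\top Cu/2}$ for all $u$ and some $C\succeq0$. The algorithm knows a positive semi-definite matrix $\Gamma$ with non-negative entries such that $C\preceq_+\Gamma$, meaning that $u^\top Cu\le u^\top\Gamma u$ for all $u\ge0$. We assume $\Gamma_{ii}=1$ and treat other diagonals in Appendix A. Let $R^{\rm ob}_T$ and $R^{\rm ad}_T$ be the minimax expected regrets over all such means, noise laws and menus.

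Let $\Gamma_S$ denote a principal submatrix. The *correlation profile* of $\Gamma$ is
$$\kappa_k=\min_{|D|<k}\ \ \max_{S\subseteq[d]\setminus D,\ 1\le|S|\le m}\lambda_{\max}(\Gamma_S),\qquad k=1,\dots,d .$$
It measures the correlation that remains within an action after the best deletion of $k-1$ arms, and $m\ge\kappa_1\ge\dots\ge\kappa_d\ge1$. Define
$$V=\max_k\ k\,\kappa_k,\qquad W_K=\max_k\ k\,\min\Big\{m,\ \sqrt{\kappa_k\min(Km,k)}\Big\}.$$
Our main result is that for every $\Gamma$ and every $T\ge d^5$, up to factors polynomial in $\log(KdT)$,
$$\boxed{\,R_T^{\rm ob}\approx\sqrt{V\,T},\qquad R_T^{\rm ad}\approx\sqrt{W_K\,T}.\,}$$

For example, suppose that all correlations equal $\gamma$ and that $d\ge2m$. Put $\kappa=1+\gamma(m-1)$. Then $\kappa_k=\kappa$ for $k\le d-m+1$, which gives the following rates.

| Menus | Independent arms | Correlation $\gamma$ |
|---|---|---|
| Oblivious | $\sqrt{dT}$ | $\sqrt{\kappa dT}$ |
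| Adaptive, $K=2$ | $m^{1/4}\sqrt{dT}$ | $(\kappa m)^{1/4}\sqrt{dT}$ |
| Adaptive, $K\ge m/\kappa$, $d\ge m^2/\kappa$ | $\sqrt{mdT}$ | $\sqrt{mdT}$ |

The closest work is that of Jin [9], who obtains nearly minimax bounds for linear bandits with adaptive menus. He shows that adaptivity costs a factor $d^{1/4}$ when $K=d$. In linear bandits there is no polynomial cost for bounded $K$ [8]. Semi-bandits already pay one at $K=2$, and its size is set by the covariance. Earlier covariance-dependent bounds [6, 11, 15] and the experimental-design bounds of [14] concern a fixed action set. Qin and Zhang [12] treat contextual semi-bandits under worst-case dependence.

Throughout, $\ell=\log(2dT)$, and $c>0$ is a universal constant that may change between occurrences.

## 2 Lower bound

**Theorem 1.** For every $\Gamma$, every $K\ge2$ and every $T\ge d^4$,
$$R_T^{\rm ob}\ge c\,\frac{\sqrt{VT}}{\log^{1/2}(2d)},\qquad R_T^{\rm ad}\ge c\,\frac{\sqrt{W_KT}}{\log^{5/4}(2d)} .$$
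Both bounds hold on average over a prior on problems, with Gaussian noise whose covariance is revealed to the algorithm. If $K\ge d$, the first holds with one fixed menu of disjoint actions.

The first bound finds, inside an arbitrary $\Gamma$, a parallel paths problem like that of [6]. The second uses each path many times.

In each episode, the adversary offers a random half of each of several paths. On one secret path, it slightly favors the arms whose means exceed their current posterior means. The selected set still looks uniformly random, but its small errors now tend to have the same sign and add up to a large gap. The algorithm must solve a new bandit problem to locate this gap. Doing so reveals very little about any single arm, so the same path can be used again.

The proof is in Appendix B.1.

## 3 Corrected least squares: algorithm and analysis

An adaptive menu can contain actions on which least squares is much less accurate than under a fixed design. An observer who knew $\mu$ could repair all these errors with a short list of corrections. Our algorithm competes with every such list.

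### 3.1 Corrected estimates and the algorithm

We first separate the arms according to their level of correlation.

**Lemma 1.** The arms can be partitioned into $J\le2\ell$ non-empty classes $P_j$, indexed by distinct integers $0\le j\le\log_2d$, with sizes $d_j\le2^{j+1}$ and the following property. If $u$ is supported on at most $m$ arms of $P_j$, then
$$u^\top Cu\le\lambda_j\|u\|^2,\qquad\text{where }\lambda_j=2\min\{\kappa_{2^j},d_j\}.$$

The proof is in Appendix A. Let $L=\log(4KT)$, and for each class set
$$u_j=\min(Km,d_j),\qquad f_j=\min\Big\{7m\ell,\sqrt{\lambda_ju_jL}\Big\},\qquad\beta_j=\sqrt{\frac{\lambda_jH_j}{u_jT}} .$$
Here $H_j=2$ if $f_j=7m\ell$, and $H_j=2+2d_j\ell L/f_j$ otherwise. For an arm $i\in P_j$ we write $\beta^{(i)}=\beta_j$.

Let $N_{t,i}$ be one plus the number of pulls of arm $i$ before stage $t$. With $A^j=A\cap P_j$, define
$$w_t^j(A)=\sum_{i\in A^j}\frac1{N_{t,i}},\qquad E_t^j(A)=\sqrt{f_jw_t^j(A)},\qquad E_t(A)=\sum_jE_t^j(A).$$
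Summing the harmonic series for each arm gives
$$\sum_{t\le T}w_t^j(A_t)\le d_j\ell.\tag{1}$$

A *script* $\omega$ for class $j$ is a finite sequence of triples, each consisting of a stage, a position in that stage's menu, and a sign. We identify a position with the action it holds. A script defines the estimate
$$\theta_{t,i}^\omega=\frac1{N_{t,i}}\Bigg(\sum_{s<t:\ i\in A_s}X_{s,i}+\sum_{(s,A,\pm)\in\omega:\ s\le t,\ i\in A}\pm\sqrt{\frac{f_j}{w_s^j(A)}}\Bigg),\qquad i\in P_j .$$
The empty script gives regularized least squares. We call $\omega$ *correct at stage $t$* if
$$|\theta_t^\omega(A^j)-\mu(A^j)|\le E_t^j(A)\quad\text{for all }A\in\mathcal A_t .$$
In each class, scripts have the prior $\pi(\omega)=\frac12(4KT)^{-|\omega|}$, which sums to one. Each script also has a wealth $M^\omega$, initially equal to 1.

**Algorithm 1.** At stage $t$, let $U_t$ be the set of arms appearing in the menu.

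1. If an arm of $U_t$ has been pulled fewer than $n_0=\lceil24m\ell\rceil$ times, play an action containing it and end the stage. Otherwise, call the stage *regular* and continue.

2. Let $\mathcal B_t\subset\mathbb R^{U_t}$ be the box of half-width $1/(2\sqrt m)$ centered at the averages of the first $n_0$ rewards of each arm. Let $\mathcal B_t^j$ be its factor on $U_t\cap P_j$. For each script of class $j$, define
$$\mathcal C_t^\omega=\big\{x\in\mathcal B_t^j:\ |\theta_t^\omega(A^j)-x(A^j)|\le E_t^j(A)\text{ for all }A\in\mathcal A_t\big\}.$$
If this set is empty, replace it by $\mathcal B_t^j$.

3. Given a forecast $\nu\in\mathcal B_t$, let $p$ be a distribution on the menu that maximizes
$$\sum_Ap(A)\big(\nu(A)+2E_t(A)\big)+\sum_{i\in U_t}\beta^{(i)}\log q_i,\qquad q_i=\sum_{A\ni i}p(A).\tag{2}$$
Let $g^\omega$ be the vector from the class-$j$ part of $\nu$ to its projection on $\mathcal C_t^\omega$ in the norm $\|x\|_q^2=\sum_iq_ix_i^2$. Choose $\nu$ so that, in every class,
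$$\sum_\omega\pi(\omega)M^\omega g^\omega=0.\tag{3}$$

4. Play $A_t\sim p$. Multiply the wealth of each script of class $j$ by
$$\exp\Big(\frac1{8\lambda_j}\sum_{i\in A_t^j}\Big[g_i^\omega(X_{t,i}-\nu_i)-\tfrac3{16}(g_i^\omega)^2\Big]\Big).\tag{4}$$

A forecast satisfying (3) exists. By strict concavity of the logarithm, the optimal marginals $q$ are unique, positive and continuous in $\nu$. Each projection is therefore continuous in $\nu$. The wealths are bounded uniformly in $\omega$ at any given stage. Hence the map sending $\nu$, class by class, to the $\pi M$-weighted average of its projections is a continuous map of $\mathcal B_t$ into itself. Brouwer's theorem gives a fixed point, which satisfies (3).

**Theorem 2.** Against adaptive menus, Algorithm 1 satisfies
$$\mathbb ER_T\le40\sum_j\sqrt{d_jf_j\ell T}+c\,dm^2\ell\ \le\ c\,\ell^2(\log2K)^{1/4}\sqrt{W_KT}+c\,dm^2\ell .$$
Moreover, $R_T^{\rm ob}\le c\,\ell^{5/2}(\log2K)^{1/2}\sqrt{VT}+c\,dm$.

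Since $V,W_K\ge d$, the additive terms are dominated when $T\ge d^5$. Theorems 1 and 2 thus give the rates announced in the introduction. They also show that, for every $\Gamma$, parallel paths are the hardest fixed action sets of polynomial size, up to logarithmic factors.

For independent arms the bound stays tight for exponentially long menus.

**Corollary 1.** Let $\Gamma=I$, $d\ge2m$ and $T\ge d^5$. For every $K\ge2$, up to factors polynomial in $\log(dT)$ only,
$$R_T^{\rm ad}\approx\sqrt{dT\min\Big\{m,\sqrt{\min(Km,d)\log K}\Big\}} .$$

*Proof.* The upper bound is the first inequality of Theorem 2 with $\lambda_j=2$. For $K<d$, the lower bound is Theorem 1.

For $K\ge d$, let $s=\min\{m,\lfloor\log K/\log d\rfloor\}$. Run $s$ independent copies of the prior of Theorem 1, each with $d'=\lfloor d/s\rfloor$ arms, action size $m'=\lfloor m/s\rfloor$ and menu size $d$. Offer the product of their menus, which has at most $K$ actions.

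The regrets of the copies add. Theorem 1 applies to each copy, because an algorithm facing that copy alone could simulate the others. Up to logarithms, the total is at least the square root of
$$s^2d'\min\{m',\sqrt{d'}\}\,T\ \ge\ c\,d\min\{m,\sqrt{ds}\}\,T.\qquad\blacksquare$$

### 3.2 Comparison with other algorithms

The analysis of CombUCB1 [10] uses only intervals for single arms, so it extends to adaptive menus. It gives $\tilde O(\sqrt{mdT})$ regardless of the covariance. Linear bandit algorithms [8, 9] applied to the summed reward do no better, since that sum has variance $m$ even for independent arms. To our knowledge, Theorem 2 is the first bound for adaptive menus that improves polynomially on $\sqrt{mdT}$.

For fixed action sets, the algorithms of [11, 15] learn the covariance. In our notation, their bounds depend on $\sum_i\max_{A\ni i}\sum_{i'\in A}\Gamma_{ii'}$. On the worst action set this quantity is at least $V$, and it can exceed $V$ by a factor of order $\sqrt m$ (Appendix A).

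Several of our tools have earlier sources:

- Indexing experts by the mistakes of a perceptron follows the reduction of Ben-David, Pál and Shalev-Shwartz [4].
- Condition (3) is a form of defensive forecasting [13].
- The rule (2) is a log-barrier version of inverse gap weighting [1, 7, 8]. See [12] for a reduction to regression in semi-bandits.
- The oblivious algorithm uses Auer's sample splitting [2].
- Lower bounds made of repeated bandit episodes go back to Abe and Long [1].

We claim no priority over [9] for techniques that are not specific to semi-bandit feedback.

### 3.3 Regret decomposition

Let $\mathcal F_t$ contain everything that has happened up to the disclosure of $\mathcal A_t$. Let $\mathbb G$ be the event that, for every arm and every $n$ for which it is pulled at least $n$ times, the sum of its first $n$ noise terms is at most $\sqrt{6n\ell}$ in absolute value. The subgaussian martingale inequality and a union bound give $\mathbb P(\overline{\mathbb G})\le(2dT)^{-2}$. On $\mathbb G$, every box $\mathcal B_t$ contains the restriction of $\mu$.

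Section 3.4 constructs, in each class, a random script $\omega_j$ that is correct at all stages. At a regular stage, let $g$ be the concatenation of the vectors $g^{\omega_j}$. Let $A^*$ be the best action on the menu, and let $\bar\Delta_t=\mu(A^*)-\sum_Ap(A)\mu(A)$.

**Lemma 2.** On $\mathbb G$, at every regular stage,
$$\bar\Delta_t\le\sum_j\Big(2\beta_ju_j+\frac{\|g^{\omega_j}\|_q^2}{2\beta_j}\Big)+4\sum_Ap(A)E_t(A).$$

*Proof.* First-order optimality in (2), in the direction of the point mass at $A^*$, gives
$$\nu(A^*)+2E_t(A^*)+\sum_{i\in A^*}\frac{\beta^{(i)}}{q_i}\le\sum_Ap(A)\big(\nu(A)+2E_t(A)\big)+\sum_{i\in U_t}\beta^{(i)} .$$
In each class, both $\mu$ and $\nu+g$ belong to $\mathcal C_t^{\omega_j}$. Thus $|\mu(A)-\nu(A)-g(A)|\le2E_t(A)$ for every $A$ on the menu. Combining the two facts,
$$\bar\Delta_t\le\sum_{i\in U_t}\beta^{(i)}+\sum_{i\in A^*}\Big(g_i-\frac{\beta^{(i)}}{q_i}\Big)-\sum_{i\in U_t}q_ig_i+4\sum_Ap(A)E_t(A).$$
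We conclude using $|U_t\cap P_j|\le u_j$ and the inequalities
$$g_i-\frac{\beta^{(i)}}{q_i}\le\frac{q_ig_i^2}{4\beta^{(i)}},\qquad-q_ig_i\le\beta^{(i)}+\frac{q_ig_i^2}{4\beta^{(i)}}.\qquad\blacksquare$$

The last term in Lemma 2 is controlled by (1). To bound the projection term $\|g^{\omega_j}\|_q^2$, we show that $\omega_j$ is short, and then that a short correct script cannot stay far from the forecasts.

### 3.4 A short correct script

**Lemma 3.** There is a random script $\omega_j$, correct at all stages, such that $\mathbb E[\mathbb I\{\mathbb G\}\log(1/\pi(\omega_j))]\le H_j-1$.

*Proof.* We build the script during the game, using $\mu$. Let $z=\theta^\omega-\mu$ be its current error, and let $\Phi=\sum_{i\in P_j}N_iz_i^2$. Initially $\Phi\le d_j$.

When the menu is disclosed, repeat the following step as long as some action satisfies $|z(A^j)|>\sqrt{f_jw}$, where $w=w_t^j(A)$. Append the triple for $A$ with sign opposite to that of $z(A^j)$. This changes $\Phi$ by
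$$-2\sqrt{f_j/w}\,|z(A^j)|+f_j<-f_j .$$
The procedure therefore stops, and the script is then correct at stage $t$. Triples added at later stages do not change $\theta_t^\omega$.

A pull of arm $i$ replaces $N_iz_i^2$ by $(N_iz_i+\eta_{t,i})^2/(N_i+1)$. The vector $z$ is $\mathcal F_t$-measurable, and $\eta_{t,i}$ is centered with variance at most 1. So, given $\mathcal F_t$ and $A_t$, the pulls increase $\Phi$ by at most $w_t^j(A_t)$ in expectation. By (1), $f_j\,\mathbb E|\omega_j|\le2d_j\ell$. Since $\log(1/\pi(\omega))=\log2+L|\omega|$, this proves the lemma when $f_j<7m\ell$.

Suppose that $f_j=7m\ell$. On $\mathbb G$, the error of the empty script satisfies
$$|z_i|\le\frac{1+\sqrt{6(N_i-1)\ell}}{N_i}\le\sqrt{\frac{7\ell}{N_i}} .$$
By Cauchy–Schwarz, $|z(A^j)|\le\sqrt{7m\ell\,w_t^j(A)}$ for every action. Hence $\omega_j$ is empty on $\mathbb G$. ∎

### 3.5 Bounding the projection term

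Let $S^\omega$ be the sum of $\|g^\omega\|_q^2$ over the regular stages.

**Lemma 4.** $\mathbb E[\mathbb I\{\mathbb G\}S^{\omega_j}]\le32\lambda_jH_j$.

*Proof.* Put $\varepsilon=1/(8\lambda_j)$. Fix a deterministic script $\omega$ and a regular stage at which $\mathcal B_t$ contains $\mu$. Let $F$ be the factor (4), and define
$$x=\varepsilon\sum_{i\in A_t^j}g_i^\omega(\mu_i-\nu_i),\qquad y=\varepsilon^2\lambda_j\sum_{i\in A_t^j}(g_i^\omega)^2 .$$
Two points of the box are at Euclidean distance at most 1 on any $m$ coordinates. Hence $x^2\le y\le1/64$. Lemma 1 gives
$$\mathbb E[F\mid\mathcal F_t,A_t]\le e^{x-y}\le1+x,\qquad\mathbb E[F^{-1}\mid\mathcal F_t,A_t]\le e^{-x+2y}\le1-x+4y.$$
Here we used $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $e^v\le1+v+v^2$ for $|v|\le1$.

By (3), the $\pi M$-weighted sum of $x$ over the scripts is zero. So $\sum_\omega\pi(\omega)M^\omega$, set to zero from the first stage whose box misses $\mu$, is a supermartingale. For the final wealths this gives
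$$\mathbb E\Big[\mathbb I\{\mathbb G\}\sum_\omega\pi(\omega)M^\omega\Big]\le1.\tag{5}$$

Now suppose in addition that $\omega$ is correct at stage $t$, which is an $\mathcal F_t$-measurable event. Then $\mu\in\mathcal C_t^\omega$, and the projection inequality gives $\langle g^\omega,\mu-\nu\rangle_q\ge\|g^\omega\|_q^2$. Averaging over $A_t$,
$$\mathbb E[F^{-1}\mid\mathcal F_t]\le1-(\varepsilon-4\varepsilon^2\lambda_j)\|g^\omega\|_q^2\le e^{-\varepsilon\|g^\omega\|_q^2/2}.$$
The same supermartingale argument, followed by averaging over $\pi$, yields
$$\mathbb E\Big[\mathbb I\{\mathbb G\}\sum_\omega\pi(\omega)\,\mathbb I\{\omega\text{ always correct}\}\,\frac{e^{\varepsilon S^\omega/2}}{M^\omega}\Big]\le1.\tag{6}$$

Keep only the term $\omega_j$ in (5) and (6), and apply the arithmetic–geometric mean inequality. This gives
$$\mathbb E\big[\mathbb I\{\mathbb G\}\,\pi(\omega_j)\,e^{\varepsilon S^{\omega_j}/4}\big]\le1 .$$
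Since $v\le e^v$, Lemma 3 implies $\frac\varepsilon4\mathbb E[\mathbb I\{\mathbb G\}S^{\omega_j}]\le H_j$. ∎

*Proof of the adaptive bound in Theorem 2.* At most $dn_0$ stages are not regular, and each costs at most $2m$. The event $\overline{\mathbb G}$ contributes at most 1. By Lemmas 2 and 4, inequality (1) and Cauchy–Schwarz, class $j$ contributes at most
$$2\beta_ju_jT+\frac{16\lambda_jH_j}{\beta_j}+4\sqrt{f_jd_j\ell T}=18\sqrt{\lambda_ju_jH_jT}+4\sqrt{f_jd_j\ell T}.$$
We have $\lambda_j\le2\min(m,d_j)$, $u_j\le d_j$ and $L\ge2$, so $\lambda_ju_j\le d_jf_j$ for either value of $f_j$. It follows that $\lambda_ju_jH_j\le4d_jf_j\ell$, which proves the first inequality.

Taking $k=2^j$ in the definition of $W_K$ shows that $d_jf_j\le c\,\ell\sqrt{\log2K}\,W_K$. With $J\le2\ell$, this proves the second. ∎

The oblivious bound is proved in Appendix B.2.

### 3.6 A linear-time algorithm for short menus

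For bounded $K$, the scripts can be replaced by one estimate that corrects itself from the observed residuals.

**Algorithm 2.** Maintain totals $\Sigma_i$, initially zero, and estimates $\theta_i=\Sigma_i/N_{t,i}$. Let $c_j=(\lambda_j\min(m,d_j))^{-1/2}$, and let $\zeta>0$ be a parameter.

1. If some offered action has $\sum_jw_t^j(A)>1$, play it and add $X_{t,i}$ to $\Sigma_i$ for each of its arms.
2. Otherwise, let $\hat A$ maximize $\theta(A)$ on the menu. Play each other entry $A$ with probability $1/(K+\zeta(\theta(\hat A)-\theta(A)))$, and play $\hat A$ with the remaining probability. For $i\in A_t^j$, add $X_{t,i}+c_j\big(X_t(A_t^j)-\theta(A_t^j)\big)$ to $\Sigma_i$.

Given the partition into classes, each stage takes time $O(Km)$.

**Theorem 3.** For a suitable $\zeta$, Algorithm 2 satisfies $\mathbb ER_T\le c\,\ell^{3/2}\sqrt{KW_2T}+2md\ell$ against adaptive menus.

*Proof.* By (1), step 1 is used at most $d\ell$ times.

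Fix a class, and define $z=\theta-\mu$ and $\Phi$ as in Lemma 3. Write $A=A_t^j$ and $w=w_t^j(A_t)$. Step 1 increases $\Phi$ by at most $w$ in expectation. Step 2 adds $-c_jz(A)+\eta_{t,i}+c_j\eta_t(A)$ to $N_iz_i$ for each $i\in A$. The noise in this increment is centered and, by Lemma 1, has variance at most 4. Since $c_jw\le1$, the expected change of $\Phi$ is at most
$$-2c_jz(A)^2+c_j^2wz(A)^2+4w\le-c_jz(A)^2+4w .$$
Summing over the stages that use step 2 gives $\mathbb E\sum_tz(A_t^j)^2\le5d_j\ell/c_j\le20\ell W_2$. By Cauchy–Schwarz over the classes, $\mathbb E\sum_tz(A_t)^2\le20J^2\ell W_2$.

For the distribution in step 2, Foster and Rakhlin [8, Lemma 3] bound the expected regret of a stage by $2K/\zeta+\frac\zeta4\mathbb E[z(A_t)^2\mid\mathcal F_t]$. Sum over $t$ and optimize $\zeta$. ∎

## 4 Conclusion

The correlation profile determines the minimax regret for every covariance bound. With oblivious menus, the fixed-design variance gives the correct rate. Adaptive menus change the dependence on the covariance. Under a common correlation, two actions per stage move the rate to the geometric mean of the oblivious rate and the worst-case rate $\sqrt{mdT}$.

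We have not optimized the logarithmic factors. For general $\Gamma$, the bounds differ by a power of $\log K$, which matters for exponentially long menus. Algorithm 1 is not computationally efficient, and we do not know whether the factor $K^{1/4}$ can be attained in polynomial time.

## A The correlation profile

**Proof of Lemma 1.** For $0\le j\le\log_2d$, let $D_j$ be an optimal deleted set in the definition of $\kappa_{2^j}$. In particular, $D_0=\emptyset$. Assign each arm to the largest $j$ for which it lies outside $D_j$, and discard empty classes. Except at the largest possible index, $P_j\subseteq D_{j+1}$. In all cases $d_j\le2^{j+1}$.

If $u\ge0$ is supported on at most $m$ arms of $P_j$, then $u^\top Cu\le u^\top\Gamma u\le\min\{\kappa_{2^j},d_j\}\|u\|^2$. For signed $u$, use $u^\top Cu\le2u_+^\top Cu_++2u_-^\top Cu_-$. ∎

**Comparison with row sums.** Let $r_i=\max_{A\ni i,|A|\le m}\sum_{i'\in A}\Gamma_{ii'}$. Deleting the $k-1$ arms with largest $r_i$ and applying Gershgorin's theorem gives $k\kappa_k\le\sum_ir_i$.

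For a separation, take $d\ge m^2$ and $\Gamma_{ii'}=v_iv_{i'}$ off the diagonal, where $v_i=1$ on $m$ arms and $v_i=m^{-1/2}$ elsewhere. Then $\kappa_k\le2$ for $k>m$, so $V\le2d$. On the other hand, $\sum_ir_i\ge(d-m)(m-1)/\sqrt m$.

**Unequal variances.** For a general diagonal, normalize the means by $|\mu_i|\le\sigma_i=\sqrt{\Gamma_{ii}}$. Let $\Gamma^\sigma$ be the correlation matrix of the arms with $\sigma_i\ge\sigma$. The two rates hold with
$$V=\max_{\sigma>0}\sigma^2V(\Gamma^\sigma),\qquad W_K=\max_{\sigma>0}\sigma^2W_K(\Gamma^\sigma).$$
The lower bounds follow by scaling, since $\sigma^2\Gamma^\sigma\le\Gamma$ entrywise on these arms.

For the upper bounds, ignore arms with $\sigma_i\le\sigma_{\max}/(mT)$, at total cost $2\sigma_{\max}$. Split the others into $O(\ell)$ groups $\{\sigma\le\sigma_i<2\sigma\}$. On each group, $X/(2\sigma)$ satisfies our assumptions with a submatrix of $\Gamma^\sigma$, and passing to a submatrix does not increase the profile.

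Apply Lemma 1 within each group, run the estimates on the rescaled rewards, and multiply that group's terms in (2) by $2\sigma$. The regret contribution of each class is then multiplied by $2\sigma$. In Appendix B.2, multiply $y_i$ by $4\sigma^2$ and $\epsilon_s$ by $\sigma_{\max}$.

## B Missing proofs

### B.1 Lower bound

Fix $k\in[d]$ and write $\kappa=\kappa_k$, $\ell_0=\log(100d)$ and $\ell_1=\log_2(2m)$. It suffices to prove Theorem 1 for the $k$-th terms in the definitions of $V$ and $W_K$.

**Lemma 5.** There exist an integer $k'$ with $\max\{k,\kappa/(2\ell_1)\}\le k'\le d$, a matrix $C$ with $\frac12I\preceq C\preceq_+\Gamma$, and a vector $a\in[\frac12,1]^d$ with the following property. If $k'\ge8$, there are $G\ge4$ disjoint *blocks* of size $b=\lceil\min(m,k')/8\rceil$, with $Gb\ge k'/2$, such that every subset $S$ of a block satisfies
$$a_S^\top C_S^{-1}a_S\le b/\rho,\qquad\text{where }\rho=\max\Big\{\frac12,\frac\kappa{68\ell_1}\Big\}.$$

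*Proof.* We remove clusters of arms one at a time. As long as fewer than $k$ arms have been removed, some remaining set $S$ with $|S|\le m$ has $\lambda_{\max}(\Gamma_S)\ge\kappa$. By Perron–Frobenius, $\Gamma_S$ has a unit top eigenvector $v\ge0$. Since $\Gamma_S\succeq0$, we have $\Gamma_S\succeq\kappa vv^\top$.

Coordinates with $v_i^2\le1/(2m)$ carry at most half of $\|v\|^2$. The others lie in at most $\ell_1$ dyadic ranges. So some set $Q=\{i:2^{-s-1}<v_i\le2^{-s}\}$ satisfies
$$|Q|4^{-s}\ge\|v_Q\|^2\ge1/(2\ell_1).$$
Remove the cluster $Q$, and set $a_Q=2^sv_Q$ and $C_Q=\frac12I+\frac\kappa2v_Qv_Q^\top$. Then
$$a_Q^\top C_Q^{-1}a_Q\le2\cdot4^s/\kappa\le4\ell_1|Q|/\kappa .$$
Taking traces in $\Gamma_Q\succeq\kappa v_Qv_Q^\top$ also gives $|Q|\ge\kappa/(2\ell_1)$.

Let $k'$ be the final number of removed arms. Make $C$ block diagonal over the clusters, with $C_{ii}=a_i=1$ on the other arms. For $u\ge0$, non-negativity of the entries of $\Gamma$ gives $u^\top Cu\le u^\top\Gamma u$.

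List the removed arms cluster by cluster, and cut the list into $G=\lfloor k'/b\rfloor$ consecutive blocks of size $b$. When $k'\ge8$ we have $b\le k'/4$, so $G\ge4$ and $Gb\ge k'/2$. Each cluster has at most $8b$ arms, so the clusters meeting a given block have at most $17b$ arms in total.

The quantity $a_S^\top C_S^{-1}a_S=\max_{\operatorname{supp}u\subseteq S}(2a^\top u-u^\top Cu)$ increases with $S$. On subsets of a block it is therefore at most $68\ell_1b/\kappa$. It is also at most $2b$, because $C\succeq I/2$. ∎

If $k'<8$, both $k$-th terms are at most $c\ell_1$, and the classical $c\sqrt T$ bound for two Gaussian arms suffices. From now on we assume $k'\ge8$ and take $\eta_t\sim\mathcal N(0,C)$. The next lemma is the testing argument of [3].

**Lemma 6.** Let $K'\ge2$, and let $B_1,\dots,B_{K'}$ be subsets of distinct blocks, offered for $n$ stages. Fix $\mu^0\in\mathbb R^d$. Draw $\xi$ uniformly in $[K']$, and let $\mu_i=\mu_i^0+\delta a_i\mathbb I\{i\in B_\xi\}$. If $n\delta^2b/\rho\le K'/4$, then any algorithm chooses an entry other than $\xi$ at least $n/4$ times in expectation.

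*Proof.* Let $n_\xi$ be the expected number of plays of entry $\xi$ under $\mu^0$. The Kullback–Leibler divergence from the law under $\mu^0$ to the law given $\xi$ is at most $n_\xi\delta^2b/(2\rho)$. By the inequalities of Pinsker and Jensen, the expected fraction of plays of entry $\xi$ is at most
$$\frac1{K'}+\sqrt{\frac{n\delta^2b}{4\rho K'}}\le\frac34.\qquad\blacksquare$$

**Oblivious menus.** Form $\lfloor G/2\rfloor$ pairs of blocks, and offer each pair for $n=\lfloor T/\lfloor G/2\rfloor\rfloor$ stages. Here and below, leftover stages offer a single action. Apply Lemma 6 independently to each pair, with $\mu^0=0$ and $\delta^2=\rho/(2nb)\le1$. Each wrong choice costs at least $\delta b/2$, so
$$\mathbb ER_T\ge c\sqrt{k'\rho T}.\tag{7}$$
Offering all $G$ blocks at every stage, with $\delta^2=G\rho/(4Tb)$, gives the same bound. This proves the claims about $V$.

**Adaptive menus: parameters.** Set
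$$K'=\min\{K,\lfloor G/2\rfloor\},\qquad\alpha^2=\frac1{8\ell_0},\qquad r=\Big\lceil\alpha\sqrt{\frac b{\rho K'}}\Big\rceil,\qquad\Lambda=\frac{\alpha^2b}r .$$
We have $K'b\ge\min(Km,k)/8$ and $k'\ge\sqrt{k\kappa/(2\ell_1)}$. Therefore
$$\Lambda\ge\tfrac12\min\big\{\alpha^2b,\ \alpha\sqrt{b\rho K'}\big\}\ge c\,\ell_0^{-3/2}\min\big\{m,\sqrt{\kappa\min(Km,k)}\big\}.$$
It is thus enough to prove $\mathbb ER_T\ge c\sqrt{k'\Lambda T/\ell_0}$. If $\Lambda<4096\ell_0$, this follows from (7). Assume $\Lambda\ge4096\ell_0$, and set
$$\tau=\frac G{16T},\qquad h^2=\frac\tau{2r},\qquad\delta=\alpha h .$$
Draw $\mu\sim\mathcal N(0,\tau I)$. We restrict it to $[-1,1]^d$ at the end.

There are $r\lfloor G/4\rfloor$ episodes, a number at most $d$ because $r\le b$. Each has length $n=\lfloor T/(r\lfloor G/4\rfloor)\rfloor\le8T/(Gr)$. Together they cover at least $T/2$ stages, and
$$n\delta^2b/\rho\le\alpha^2b/(4r^2\rho)\le K'/4.\tag{8}$$

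**The adversary's record.** Write the noise as the sum of independent $\mathcal N(0,I/2)$ and $\mathcal N(0,C-I/2)$ vectors. After each stage, the adversary samples this decomposition on the pulled arms, conditionally on $\mu$ and the observed rewards. It records $\mu_i$ plus the first component.

Let $\mathcal H$ contain these records, the algorithm's history and past randomization, and all variables drawn by the menu rule below in earlier episodes. We maintain the following invariant: given $\mathcal H$, the coordinates $\mu_i$ are independent with laws $\mathcal N(\bar\mu_i,\tau_i)$, where $\tau_i\le\tau$.

A stage preserves the invariant. Each recorded value is an independent observation of $\mu_i$ with variance $1/2$, and the second noise component carries no further information about $\mu$. A pull changes $\tau_i$ to $\tau_i/(1+2\tau_i)\ge\tau_i-2\tau^2$.

**The menu rule.** In each episode one block will be *tilted*. A block is *active* if it has been tilted fewer than $r$ times and its subsets have been played at fewer than $4T/G$ stages. Each condition excludes at most $G/4$ blocks, so at least $K'$ blocks are active.

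At the start of an episode, take the first $K'$ active blocks and tilt one of them, with index $\xi$ chosen uniformly. For each arm $i$ of the tilted block, draw independently
$$Z_i\sim\mathcal N\big(h(\mu_i-\bar\mu_i)/\tau_i,\ 1-h^2/\tau_i\big).$$
Given $\mathcal H$ and $\xi$, the $Z_i$ are independent standard Gaussians. Given also $Z_i$, the law of $\mu_i$ is $\mathcal N(\bar\mu_i+hZ_i,\tau_i-h^2)$. Thus tilting preserves the invariant. The draw is well defined because, in an active block,
$$\tau_i>\tau-\frac{4T}G\cdot2\tau^2-(r-1)h^2=h^2 .$$

Let $\alpha_i=\alpha a_i$. Include each arm $i$ of the tilted block in $B_\xi$ with probability
$$\min\big\{1,\tfrac12e^{\alpha_iZ_i-\alpha_i^2/2}\big\}.$$
In each of the other $K'-1$ blocks, select arms by fair coins. Offer the resulting sets $B_1,\dots,B_{K'}$ throughout the episode.

**The law of one episode.** Let $\phi$ be the standard Gaussian density. On the event that $i$ is selected, $Z_i$ has sub-density $\min\{\phi(z),\frac12\phi(z-\alpha_i)\}$. This equals $\frac12\phi(z-\alpha_i)$ unless
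$$z-\alpha_i>\frac{\log2}{\alpha_i}-\frac{\alpha_i}2\ge\frac1{2\alpha}.$$
So, up to total variation $e^{-1/(8\alpha^2)}=1/(100d)$ per arm, selection is a fair coin and a selected $Z_i$ has law $\mathcal N(\alpha_i,1)$. Under that law, $\mu_i\sim\mathcal N(\bar\mu_i+\delta a_i,\tau_i)$.

Unselected arms play no role during the episode. Hence the joint law of $\mathcal H$, $\xi$, the menu and the means of the offered arms is within total variation $1/100$ of the following ideal model.

1. Draw $\mathcal H$ from its true law, and draw $\mu^0$ from the law of $\mu$ given $\mathcal H$.
2. Independently, draw $\xi$ uniformly and draw a subset of each of the $G$ blocks by fair coins.
3. Offer the subsets of the first $K'$ active blocks, with means $\mu_i^0+\delta a_i\mathbb I\{i\in B_\xi\}$.

In the ideal model, condition on $\mathcal H$, $\mu^0$ and the coins. By (8) and Lemma 6, the algorithm avoids entry $\xi$ on an expected fraction at least $1/4$ of the stages.

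Unconditionally, $\mu^0\sim\mathcal N(0,\tau I)$, and it is independent of the coins. The probability that one of the $G$ subsets has $|\mu^0(B)|>\delta b/32$ is therefore at most $2Ge^{-\Lambda/4096}\le1/50$. Also, $\mathbb P(|B_\xi|<b/4)\le e^{-b/8}\le1/100$, since $b\ge\Lambda$. Outside these two events, every other offered action is worse than $B_\xi$ by at least $\delta b/8-\delta b/16=\delta b/16$.

Returning to the true model, the expected fraction of stages with regret at least $\delta b/16$ is at least $\frac14-\frac1{50}-\frac1{100}-\frac1{100}\ge\frac15$.

**Conclusion of the proof.** Summing over the episodes,
$$\mathbb ER_T\ge\frac{T\delta b}{160}=\frac1{160}\sqrt{\frac{TGb\Lambda}{32}}\ge\frac{\sqrt{k'\Lambda T}}{1280}\ge\frac18 .$$
On the event $\|\mu\|_\infty>1$, the regret is at most $2Td\|\mu\|_\infty^4$. This event contributes at most $6Td^2\tau^2\le1/40$ to the expectation, because $T\ge d^4$. Conditioning the prior on $\mu\in[-1,1]^d$, with the menu rule unchanged, thus retains at least half of the bound. This proves Theorem 1. ∎

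### B.2 Upper bound for oblivious menus

Set $y_i=J\lambda_j$ for $i\in P_j$, and $Y=\sum_iy_i\le4J^2V$. By Lemma 1 and Cauchy–Schwarz over the classes, $u^\top Cu\le\sum_iy_iu_i^2$ for every $u$ supported on at most $m$ arms.

Use levels $s=0,\dots,\lceil\log_2(mT)\rceil$ with accuracies $\epsilon_s=m2^{-s}$. There are at most $3\ell$ levels. Each has its own data, counts $n_i$ and empirical means. At a given level, the width of an action is
$$\Big(2L'\sum_{i\in A}y_i/n_i\Big)^{1/2},\qquad L'=\log K+4\ell,$$
and it is infinite if one of the counts is zero.

At each stage, start at level 0 with the whole menu. If a surviving action has width greater than $\epsilon_s$, play the first such action and store its rewards at level $s$ only. Otherwise, discard the actions whose estimate is more than $2\epsilon_s$ below the best surviving estimate, and move to the next level. After the last level, play any survivor.

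We may give each level an independent copy of the reward sequence without changing the law of the game. The menus are oblivious and the widths depend only on counts. Hence the stages and actions stored at level $s$ are determined by the copies of the levels below $s$.

Conditionally on those copies, level $s$ has a fixed design. The error of its estimate of $\mu(A)$ is then subgaussian with variance proxy $\sum_{i\in A}y_i/n_i$. By a union bound, all offered actions are estimated within their widths at all levels, except on an event of probability at most $6T\ell e^{-4\ell}$. That event contributes at most 1 to the expected regret.

Outside it, a best action always survives, and an action that reaches level $s$ has gap at most $8\epsilon_s$. The stages are of three kinds.

- Each level stores at most $d$ stages of infinite width. These cost at most $16md$ in total.
- Stages that pass all levels cost at most 4 in total.
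- At each level, the sum of $\epsilon_s^2$ over the other stored stages is at most the sum of their squared widths, hence at most $2L'Y\ell$.

Applying Cauchy–Schwarz to the stages of the third kind gives
$$\mathbb ER_T\le8\sqrt{6TL'Y\ell^2}+16md+5\le c\,\ell^{5/2}(\log2K)^{1/2}\sqrt{VT}+c\,dm .$$
This completes the proof of Theorem 2. ∎
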